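# Semi-Federated Learning with General Data Schedules: The Exact Error Floor and Its Removal by Receiver Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—In semi-federated learning (SemiFL), a base station combines over-the-air gradients with gradients of uploaded samples. The existing convergence bound assumes a smooth, strongly convex global loss and the growth condition $\|\nabla f_i\|^2\le\xi_1+\xi_2\|\nabla F\|^2$, with no smoothness or convexity of individual losses. It has an error floor, and if the growth condition holds globally, it contracts only when more than 80% of the data are used in every round. This paper gives two improvements. First, for finite-valued schedules that renew every epoch and have normalized channel gains, the worst-case floor over all losses and dimensions is determined exactly as the learning rate vanishes. For random reshuffling with aligned gains, the stability threshold on $\xi_2$ tends to $2.546\ldots$ as epochs grow long. Second, in fixed dimension, sufficiently strong receiver noise removes the floor. For every $\xi_2$ and every preassigned schedule that weights all samples equally over each epoch, a constant-noise transceiver attains a gap of $\tilde O(T^{-1/2})$ after $T$ rounds, with probability tending to one. Under bounded gradient deviations, the expected gap is $\tilde O(\sqrt{nQ/T})$ for epoch length $n$, dimension $Q$ and a fixed condition number. For cyclic order with $n\ge3$ and $Q\ge2$, this is optimal up to a logarithm among constant learning rates and noise levels.**

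***Index Terms*—Semi-federated learning, convergence analysis, sampling without replacement, transceiver design.**

## I. Introduction

Semi-federated learning (SemiFL), introduced by Zheng, Ni, Tian, Gündüz and Quek [1], lets a base station (BS) train on uploaded samples while it aggregates local gradients over the air. The convergence theorem of [1] is unusually general. Batches need not be sampled independently, and individual losses need not be smooth or convex. However, the bound does not contract for small batches, and its error floor persists even over a perfect channel. It is natural to ask how much of this behavior is real and whether the transceiver can change it.

Later work does not answer these questions. The journal version [2] keeps the same bound. Its decreasing-learning-rate bound remains at least of the order of the last mean squared gradient error. The authors of [3] exploit over-the-air distortion to speed up SemiFL, and those of [4] study aggregation bias with randomly sampled batches. Upper bounds for arbitrary batches and for biased gradients appear in [5] and [6]. The theory of cyclic and reshuffled gradient methods [7]–[10] obtains vanishing errors, but assumes that every sample loss is smooth. For nonsmooth convex losses, [11] shows that sampling without replacement can be slower than independent sampling, because the iterate can record the samples already used.

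In this paper, we keep the SemiFL update and impose no smoothness constant or convexity on the sample losses. Our contributions are as follows:

- For finite-valued schedules that renew every epoch and have normalized gains, we find the exact stability threshold and the exact worst-case floor at vanishing learning rate. Both depend on one number computed from the schedule and the gains.
- We prove that receiver noise of per-entry variance $\nu^2$ reduces the floor of any balanced preassigned schedule to $O(nD^4/(\mu\nu^2))$. Here $D$ bounds the gradient deviations and $\nu^2\ge256nD^2$. Localization then gives convergence in probability for every $\xi_2$.
- For cyclic order, we show that this floor is tight up to a constant. For a fixed condition number, the resulting rate is tight up to a factor $\sqrt{\ln T}$.

To our knowledge, these are the first such results without regularity of the individual losses. Several ingredients are borrowed. Comparing iterates with the start of an epoch is standard [7], [8], and recording the history in the iterate is the idea of [11]. Noise is viewed as a smoother of the loss in [12]. Our entropy lemma uses the path comparison familiar from Langevin sampling [13] and the time-reversal viewpoint of [14]. Our last lower bound is a discrete form of stochastic Stokes drift [15].

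## II. System Model

There are $K$ devices holding $N$ samples in total, with differentiable losses $f_1,\dots,f_N$ on $\mathbb R^Q$. The goal is to minimize $F=\frac1N\sum_if_i$, whose minimizer is $\mathbf w^*$. The initial model $\mathbf w_1$ is deterministic, and we write $\Delta_t=\mathbb E[F(\mathbf w_t)-F(\mathbf w^*)]$.

In round $t$, device $k$ computes the mean gradient $\mathbf g^f_{t,k}$ of $N_{f,k}$ samples and uploads $N_{c,k}$ other samples. Let $N_f=\sum_kN_{f,k}$, $N_c=\sum_kN_{c,k}$ and $B=N_f+N_c<N$.

As in [1], gradient entries are normalized by their empirical mean $\bar g_t$ and standard deviation $\sigma_t$, which satisfies $Q\sigma_t^2\le\frac1K\sum_k\|\mathbf g^f_{t,k}\|^2$. Device $k$ uses the transmit coefficient $p_{t,f,k}$ on the channel $\mathbf h_{t,k}$. The BS has noise power $\sigma^2$. It applies the beamformer $\mathbf b_t$, keeps the real part and de-normalizes.

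The *gain* of device $k$ is $m_{t,k}=\mathrm{Re}(p_{t,f,k}\mathbf b_t^{\rm H}\mathbf h_{t,k})$. Except in Remark 1, we assume that the gains are *normalized*:
$$m_{t,k}\ge0,\qquad \sum\nolimits_kN_{f,k}m_{t,k}=N_f. \tag{1}$$
Phase compensation and a rescaling of $\mathbf b_t$ achieve this whenever some device is heard. Individual gains may differ or vanish. We call the gains *aligned* if they all equal one.

Under (1), the terms containing $\bar g_t$ cancel, and the update [1, (10)–(12)] becomes
$$\mathbf w_{t+1}=\mathbf w_t-\eta\hat{\mathbf g}_t,\qquad \hat{\mathbf g}_t=\sum\nolimits_ia_{t,i}\nabla f_i(\mathbf w_t)+\nu_t\mathbf z_t. \tag{2}$$
Here $a_{t,i}$ equals $m_{t,k}/B$ if device $k$ processes sample $i$, equals $1/B$ if the sample is uploaded, and is zero otherwise. Thus $\mathbf a_t$ is a probability vector. The vector $\mathbf z_t\sim\mathcal N(\mathbf 0,\mathbf I_Q)$ is fresh noise, and
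$$\nu_t=s_t\sigma_t,\qquad s_t=\frac{N_f\sigma\|\mathbf b_t\|}{\sqrt2B}. \tag{3}$$
We call $\{\mathbf a_t\}$ the *schedule* and group the rounds into *epochs* of length $n$.

Two schedules of interest have aligned gains and $N=nB$. In *cyclic order*, each device splits its data into $n$ equal parts and visits them in a fixed order. In *random reshuffling*, each device draws a new uniformly random ordered split in every epoch.

## III. Convergence and Problem Formulation

### A. Convergence Analysis

**Assumption 1** ($\mu$-strongly convex)**.** *$F$ is $\mu$-strongly convex.*

**Assumption 2** ($L$-smooth)**.** *$\nabla F$ is $L$-Lipschitz.*

**Assumption 3** (Growth)**.** *For constants $\xi_1,\xi_2>0$ and all $i$ and $\mathbf w$,*
$$\|\nabla f_i(\mathbf w)\|^2\le R(\mathbf w)^2:=\xi_1+\xi_2\|\nabla F(\mathbf w)\|^2. \tag{4}$$

Assumptions 1 and 2 give $2\mu(F-F(\mathbf w^*))\le\|\nabla F\|^2\le2L(F-F(\mathbf w^*))$. Since $\|\nabla F\|\le R$ and $\nabla F$ is unbounded, (4) forces $\xi_2\ge1$. In [1], (4) is imposed at the iterates, which also forces $\xi_2\ge1$ once Gaussian noise enters the update. The further bound $\mathbb E\|\mathbf g^f_{t,k}\|^2\le G^2$ assumed there is used here only in Remark 1.

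For $\eta=1/L$, Theorem 1 of [1] unrolls $\Delta_{t+1}\le\rho_1\Delta_t+\rho_2+\varphi_t$. The term $\varphi_t$ measures channel distortion, and
$$\rho_1\ge1-\frac\mu L+\frac{4\mu\vartheta\xi_2}{L},\qquad\rho_2\ge\frac{2\vartheta\xi_1}{L},\qquad\vartheta=\frac{N-B}{B}.$$
Hence $\rho_1<1$ requires $B>0.8N$.

**Remark 1.** These constants can be improved directly in the setting of [1]. Let $\mathbf g$ be the mean gradient of the $B$ selected samples. Splitting the variance between selected and unselected samples gives $\|\mathbf g-\nabla F\|^2\le\vartheta(R^2-\|\nabla F\|^2)$. Use this in the first line of [1, (32)], together with $\|\mathbf x+\mathbf y\|^2\le2\|\mathbf x\|^2+2\|\mathbf y\|^2$. Whenever $2\vartheta(\xi_2-1)<1$, the same recursion follows with the same $\varphi_t$ and
$$\rho_1'=1-\frac\mu L+\frac{2\mu\vartheta(\xi_2-1)}L,\qquad \rho_2'=\frac{\vartheta\xi_1}L.$$

An exact answer must take the schedule into account. We call a schedule *regular* if:

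1. the vectors $\mathbf a_t$ take finitely many values, and $s_t\le s$ for a constant $s$;
2. given the entire past, the law of $\mathbf a_t$ is a fixed function of the earlier weight vectors of the same epoch, and this rule is the same in every epoch.

For $1\le t\le n$ and $u\in[-1,1]$, define $\boldsymbol\pi_t=\mathbb E[\mathbf a_t\mid\mathbf a_1,\dots,\mathbf a_{t-1}]$ and
$$\psi_t(u)=\min\Big\{\boldsymbol\pi_t^{\rm T}\mathbf y:\ \mathbf y\in[-1,1]^N,\ \tfrac1N\sum\nolimits_iy_i=u\Big\},\qquad\Psi(u)=\frac1n\sum_{t=1}^n\mathbb E\psi_t(u). \tag{5}$$
The function $\Psi$ is convex and piecewise linear, with $\Psi(0)\le0$ and $\Psi(1)=1$. Put
$$\delta=\max\{u\in[0,1]:\Psi(u)\le0\},\qquad\Phi(d)=\frac{d^2\xi_1}{2\mu(1-d^2\xi_2)}, \tag{6}$$
with $\Phi(d)=\infty$ if $d^2\xi_2\ge1$. Let $\bar c>0$ be the right derivative of $\Psi$ at $\delta$. Let $P$ be the largest possible value of $Na_{t,i}$, and let $A=\sqrt{1+s^2}$.

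**Theorem 1** (Convergence upper bound)**.** *Let Assumptions 1–3 hold and let the schedule be regular. Put $\gamma=\eta LAn\sqrt{\xi_2}$ and $\delta_\eta^2=\delta^2+(36P+4A)\gamma/\bar c$. If $\delta_\eta^2\xi_2<1$ and $\eta n\mu\bar c\le1$, then after $J$ epochs*
$$\Delta_{Jn+1}\le\big[1-\eta n\mu\bar c\,(1-\delta_\eta^2\xi_2)\big]^J\Delta_1+\Phi(\delta_\eta). \tag{7}$$

*Proof:* See Appendix A. □

**Theorem 2** (Exact floor and threshold)**.** *Fix a regular schedule, $0<\mu\le L$, $\xi_1>0$, $\xi_2\ge1$ and $\Delta_1>0$. Let $W(\eta,J)$ be the supremum of $\Delta_{Jn+1}$ over all dimensions, all losses satisfying Assumptions 1–3, and all initial models with gap $\Delta_1$. Then*
$$\lim_{\eta\to0}\liminf_{J\to\infty}W(\eta,J)=\lim_{\eta\to0}\limsup_{J\to\infty}W(\eta,J)=\Phi(\delta). \tag{8}$$
*In particular, this limit is finite if and only if $\delta^2\xi_2<1$.*

*Proof:* See Appendix B. □

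**Corollary 1.** *Every deterministic regular schedule with aligned gains has $\delta=1-B/N$. Random reshuffling has $\delta\le\delta_\infty$, and $\delta\to\delta_\infty$ as $n\to\infty$. Here $\delta_\infty=0.6266\ldots$ is the root in $(0,1)$ of*
$$u+(1-u)\ln\frac{1-u}2=0, \tag{9}$$
*and $\delta_\infty^{-2}=2.546\ldots$*

*Proof:* If $\boldsymbol\pi_t$ is uniform on a fraction $q$ of the data, then $\psi_t(u)=\max\{-1,1-(1-u)/q\}$. A deterministic schedule has $q=B/N$, which proves the first claim. Under reshuffling, $q$ runs through $1,\frac{n-1}n,\dots,\frac1n$. Then $\Psi(u)$ is an upper Riemann sum for the integral of this expression over $q\in(0,1)$. That integral is the left side of (9), which is strictly increasing in $u$. □

### B. Problem Formulation

The transceiver of [1] minimizes $\varphi_t$, which increases with both misalignment and noise. By Theorem 2, even perfect alignment and zero noise leave a floor under cyclic order and random reshuffling.

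The losses used to prove Theorem 2 infer the state of the schedule from the exact position of $\mathbf w_t$. They can do so because the noise per entry vanishes as $Q\to\infty$ with $s$ fixed. This suggests a different design problem: given $Q$ and the schedule, choose the learning rate and the noise per entry to minimize the worst-case gap after $T$ rounds.

## IV. Proposed Transceiver

### A. Receive Beamformer and Transmit Power

The BS knows $\sigma_t$ before the gradients are sent. Given a target $\nu>0$, it can choose
$$\|\mathbf b_t\|=\frac{\sqrt2B\nu}{N_f\sigma\sigma_t},\qquad p_{t,f,k}=\frac{m_{t,k}}{\mathbf b_t^{\rm H}\mathbf h_{t,k}}, \tag{10}$$
with $\mathbf b_t$ not orthogonal to any channel. Then $\nu_t=\nu$ in every round. If $\sigma_t=0$, the BS adds the noise itself.

For given gradients, the transmit power in (10) scales as $\nu^{-2}$. The design deliberately drops the distortion constraint [1, (21d)]. Like the convergence theorem of [1], the results below do not involve the power and latency constraints.

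### B. Convergence with Constant Noise

We now allow any schedule fixed in advance, with a possibly different order in every epoch. Random schedules independent of the noise are covered by conditioning. The schedule has *imbalance* at most $\beta$ if every epoch satisfies
$$\Big\|\frac1n\sum\nolimits_{t\in\text{epoch}}\mathbf a_t-\frac1N\mathbf 1\Big\|_1\le\beta. \tag{11}$$
It is *balanced* if $\beta=0$. Any schedule with aligned gains that uses each sample once per epoch is balanced.

We first use the following special case of Assumption 3, and remove it in Corollary 2(b).

**Assumption 4** (Bounded deviations)**.** *For a constant $D>0$ and all $i$ and $\mathbf w$, $\|\nabla f_i(\mathbf w)-\nabla F(\mathbf w)\|\le D$.*

**Theorem 3** (Receiver noise lowers the floor)**.** *Let Assumptions 1, 2 and 4 hold, and let the schedule be preassigned and satisfy (11). Suppose that $\nu_t=\nu$ with $\nu^2\ge256nD^2$, and that $\eta\le\min\{\frac1{4L},\frac1{\mu n}\}$. Then for $J\ge1$,*
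$$\Delta_{Jn+1}\le\Big(1+\frac{\eta\mu n}2\Big)^{1-J}\bar\Delta+\frac{128nD^4}{\mu\nu^2}+\frac{4\beta^2D^2+4\eta LQ\nu^2}{\mu}+16\eta nQD^2\Lambda, \tag{12}$$
*where $\bar\Delta=\Delta_1+(D^2+\eta LQ\nu^2)/\mu$ and $\Lambda=\ln\frac{2\bar\Delta}{\mu Q\eta^2\nu^2}$.*

*Proof:* See Appendix C. □

As $\eta\to0$, the floor in (12) tends to $(128nD^4/\nu^2+4\beta^2D^2)/\mu$. This limit is independent of $Q$ and decreases with the noise. Misalignment enters only through its average over an epoch.

**Corollary 2** (Convergence to the optimum)**.** *Let Assumptions 1 and 2 hold, and let the schedule be preassigned and balanced. Choose*
$$\eta=\frac{3\ln T}{\mu T},\qquad\nu^2=D^2\sqrt{\frac n{\eta LQ}}.$$
*Let $T\to\infty$ through multiples of $n$, with the problem parameters fixed. The following hold uniformly over losses and schedules.*

*(a) Under Assumption 4, for all sufficiently large $T$,*
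$$\max_{T/2<t\le T+1}\Delta_t\le\frac{230D^2}{\mu}\sqrt{\frac L\mu\cdot\frac{nQ\ln T}T}. \tag{13}$$

*(b) Under Assumption 3 with any $\xi_2$, set $D^2=4(\xi_1+2L\xi_2\ln^2T)$ in the choice of $\nu$. Then, with probability $1-O((\ln T)^{-1/2})$,*
$$F(\mathbf w_{T+1})-F(\mathbf w^*)\le\frac{(\ln T)^3}{\sqrt T}.$$

*Proof:* See Appendix D. □

### C. Optimality

**Theorem 4** (Matching lower bounds)**.** *There are absolute constants $c,C>0$ with the following property. Consider cyclic order with $n\ge3$ and $Q\ge2$, any $\eta\in(0,1/L]$ and any constant noise level $\nu\ge0$. Then there are losses satisfying Assumptions 1, 2 and 4, with $\Delta_1=D^2/\mu$, such that*
$$\limsup_{t\to\infty}\Delta_t\ge\frac{cD^2}\mu\min\Big\{1,\frac{nD^2}{\nu^2}\Big\} \tag{14}$$
*and, for every even $T\ge CnQ$,*
$$\max_{T/2<t\le T+1}\Delta_t\ge\frac{cD^2}\mu\sqrt{\frac{nQ}T}. \tag{15}$$

*Proof:* See Appendix E. □

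Thus the term $nD^4/(\mu\nu^2)$ in (12) has the right order, and (13) is tight up to a factor of order $\sqrt{(L/\mu)\ln T}$.

Theorems 2 and 4 are worst-case statements about the recursion (2), and their hard losses depend on $\eta$. They do not exclude faster convergence under unbiased independent sampling, uniformly smooth sample losses, or a different update rule.

## V. Numerical Results

The table evaluates the formulas for the batch sizes of [1], namely $N_f=160$ and $N_c=80$, with $N=60000$ and $n=250$. The entries are rounded values of the bounds, not simulations.

| Result | Schedule | Threshold on $\xi_2$ | Floor at $\xi_2=1$ |
|---|---|---|---|
| [1], $\eta=1/L$ | any | $0.001$ | no finite bound |
| Remark 1, $\eta=1/L$ | any | $1.002$ | $249\,\xi_1/\mu$ plus distortion |
| Theorem 2, $\eta\to0$ | cyclic | $1.008$, exact | $62.1\,\xi_1/\mu$, exact |
| Theorem 2, $\eta\to0$ | reshuffled | above $2.54$ | below $0.324\,\xi_1/\mu$ |
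| Corollary 2(b) | preassigned, balanced | none | zero, in probability |

## VI. Conclusion

This paper determined the exact worst-case floor and stability threshold of SemiFL for regular schedules at vanishing learning rate. It then showed that, for balanced preassigned schedules in fixed dimension, suitably strong receiver noise gives convergence to the optimum without smoothness or convexity of the sample losses. Minimizing aggregation distortion is therefore not the right worst-case objective under these assumptions. The exact floor at $\eta=1/L$ and the optimal noise level for random reshuffling remain open.

## APPENDIX A
## PROOF OF THEOREM 1

Linear programming duality gives
$$\psi_t(u)=\max_{c\in\mathbb R}\Big\{cu-\big\|\boldsymbol\pi_t-\tfrac cN\mathbf 1\big\|_1\Big\},$$
and the maximizers are the subgradients of $\psi_t$ at $u$. Let $c_t$ be the right derivative of $\psi_t$ at $\delta$, and let $d_t=\|\boldsymbol\pi_t-\frac{c_t}N\mathbf 1\|_1$. Since $\Psi(\delta)=0$,
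$$\sum\nolimits_t\mathbb Ec_t=n\bar c,\qquad\sum\nolimits_t\mathbb Ed_t=n\bar c\,\delta. \tag{16}$$

The program (5) is solved by raising the entries of $\mathbf y$ from $-1$ to $1$ in order of increasing $\pi_{t,i}$. Every slope of $\psi_t$ therefore equals some $N\pi_{t,i}$. Hence $0\le c_t\le P$ and $c_t+d_t\le3P$. In particular, $\delta_\eta^2\xi_2<1$ implies $\gamma<1/36$.

Fix an epoch starting at round $\tau$, condition on the past, and define $c_t,d_t$ in this epoch by the same rule. Write $x_t=\|\nabla F(\mathbf w_t)\|$, $R_t=R(\mathbf w_t)$, $x=x_\tau$ and $R=R_\tau$.

Given the history before round $t$, the mean of $\hat{\mathbf g}_t$ is
$$c_t\nabla F(\mathbf w_t)+\sum\nolimits_i(\pi_{t,i}-c_t/N)\nabla f_i(\mathbf w_t).$$
Its second moment is at most $A^2R_t^2$, because $Q\nu_t^2\le s^2R_t^2$. Smoothness gives
$$\mathbb EF(\mathbf w_{t+1})\le\mathbb EF(\mathbf w_t)-\eta\mathbb E[c_tx_t^2-d_tx_tR_t]+\tfrac12L\eta^2A^2\mathbb ER_t^2. \tag{17}$$

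The function $R(\cdot)$ is $L\sqrt{\xi_2}$-Lipschitz, so
$$(\mathbb ER_{t+1}^2)^{1/2}\le(1+\gamma/n)(\mathbb ER_t^2)^{1/2}. \tag{18}$$
Throughout the epoch, it follows that $(\mathbb ER_t^2)^{1/2}\le2R$ and $(\mathbb E\|\mathbf w_t-\mathbf w_\tau\|^2)^{1/2}\le2n\eta AR$. Thus $x_t-x$ and $R_t-R$ have root mean square at most $2\gamma R$. Using $x_t\le R_t$ and the Cauchy–Schwarz inequality,
$$\mathbb E|x_t^2-x^2|\le6\gamma R^2,\qquad\mathbb E|x_tR_t-xR|\le6\gamma R^2.$$

Sum (17) over the epoch, and use (16) and $x^2-\delta xR\ge\frac12(x^2-\delta^2R^2)$:
$$\begin{aligned}\mathbb EF(\mathbf w_{\tau+n})-F(\mathbf w_\tau)&\le-\eta n\big[\bar c(x^2-\delta xR)-(18P+2A)\gamma R^2\big]\\&\le-\tfrac12\eta n\bar c\big[(1-\delta_\eta^2\xi_2)x^2-\delta_\eta^2\xi_1\big].\end{aligned}$$
Applying $x^2\ge2\mu(F(\mathbf w_\tau)-F(\mathbf w^*))$ and iterating over the epochs proves (7).

## APPENDIX B
## PROOF OF THEOREM 2

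Theorem 1 gives the upper bound. For the lower bound we may assume $\delta>0$. Then some $\boldsymbol\pi_t$ is nonuniform with positive probability, since otherwise $\Psi(u)=u$. Taking $\mathbf y=\frac1N\mathbf 1-\boldsymbol\pi_t$ in (5) shows that $\Psi(0)<0$. By convexity, $\Psi<0$ on $[0,\delta)$.

Let $r(x)=(\xi_1+\xi_2\mu^2x^2)^{1/2}$. The ratio $\mu x/r(x)$ is strictly increasing. Fix $0<x_0<\bar x$ such that $u:=\mu\bar x/r(\bar x)<\delta$. The supremum of $\mu x_0^2/2$ over these choices is $\Phi(\delta)$, so it suffices to prove the lower bound $\mu x_0^2/2$.

*Step 1: A scalar process.* Start from $x_1=\sqrt{2\Delta_1/\mu}$ and iterate $x_{t+1}=x_t-\eta\sum_ia_{t,i}g_{t,i}$, with the following prescribed derivatives.

- In an epoch starting at $x\le x_0$, let $g_{t,i}=\mu x_ty_{t,i}/u$, where $\mathbf y_t$ attains $\psi_t(u)$.
- In any other epoch, let $g_{t,i}=\mu x_t$.

In both cases the mean of $g_{t,i}$ over $i$ is $\mu x_t$. For small $\eta$, the process stays positive, and it stays below $\bar x$ during epochs of the first kind. Hence $|g_{t,i}|<r(x_t)$ always.

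Put $b=-n\mu\Psi(u)/u>0$, fix $q\ge1$, and let $V_j=(x_0/x_{jn+1})^q$. An epoch of the first kind multiplies $x$ by $\prod_t(1-\eta\mu\mathbf a_t^{\rm T}\mathbf y_t/u)$. It therefore multiplies $V_j$ by a factor with conditional mean $1-qb\eta+O(\eta^2)$. In an epoch of the second kind, $V_j<1$ and $V_{j+1}=(1-\eta\mu)^{-qn}V_j$. For small $\eta$, the two cases together give
$$\mathbb EV_{j+1}\le(1-qb\eta/2)\,\mathbb EV_j+q\eta(2n\mu+b/2).$$
Thus $\limsup_j\mathbb EV_j\le1+4n\mu/b$, and Jensen's inequality yields
$$\liminf_{J\to\infty}\mathbb Ex_{Jn+1}^2\ge x_0^2\,(1+4n\mu/b)^{-2/q}. \tag{19}$$

*Step 2: Separating the histories.* Fix $\eta$ and $J$. The histories of at most $Jn$ weight vectors form a finite tree. At a non-leaf node $v$, write the prescribed derivatives as $\mu x_v+e_{v,i}$, where $\sum_ie_{v,i}=0$. The child reached through the weight vector $\mathbf a$ has position
$$(1-\eta\mu)x_v-\eta\mathbf a^{\rm T}\mathbf e_v.$$
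Regard the zero-sum vectors $\mathbf e_v$ as free parameters. Every position is an affine function of them.

Let $v\ne v'$, with $v$ at least as deep as $v'$. Let $\hat v$ be the parent of $v$, and let $\mathbf a$ be the weight vector leading to $v$. We claim that $x_v-x_{v'}$ depends nontrivially on $\mathbf e_{\hat v}$.

- If $v'$ is not a child of $\hat v$, the dependence is through $\mathbf a^{\rm T}\mathbf e_{\hat v}$. The vector $\mathbf a$ is nonuniform because $B<N$.
- If $v'$ is the child reached through $\mathbf a'$, the dependence is through $(\mathbf a-\mathbf a')^{\rm T}\mathbf e_{\hat v}$. Here $\mathbf a-\mathbf a'$ is a nonzero zero-sum vector.

Collisions therefore occur only on finitely many hyperplanes. An arbitrarily small perturbation makes all positions distinct. It preserves $|\mu x_v+e_{v,i}|<r(x_v)$ and changes $\mathbb Ex_{Jn+1}^2$ arbitrarily little.

*Step 3: Fixed losses.* For $\epsilon>0$, choose a compactly supported $C^\infty$ function $\chi$ with $\chi'(0)=1$ and $-\epsilon\le\chi'\le1$. With $x$ denoting the first entry of $\mathbf w$, set
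$$f_i(\mathbf w)=\frac\mu2\|\mathbf w\|^2+\sum\nolimits_ve_{v,i}\,\lambda\,\chi\Big(\frac{x-x_v}\lambda\Big).$$
Then $F=\frac\mu2\|\mathbf w\|^2$. Since $|\mu x_v|<r(x_v)$, we have $|\mu x_v+\theta e_{v,i}|<r(x_v)$ for all $\theta\in[0,1]$. Choose $\epsilon$ and then $\lambda$ small. The bumps are then disjoint, and $|\partial f_i/\partial x|\le r(x)$ everywhere. As $\xi_2\ge1$, Assumption 3 holds in every dimension. Without noise, the first entry of (2), started at $(x_1,0,\dots,0)$, follows the perturbed scalar process.

*Step 4: Noise.* By (18), $\mathbb ER_t^2$ is bounded for $t\le Jn$, uniformly in $Q$. Hence $\mathbb E\nu_t^2\le s^2\mathbb ER_t^2/Q\to0$ as $Q\to\infty$. The recursion for the first entry is continuous, so its final value converges in distribution to the noiseless one. By Fatou's lemma, $W(\eta,J)\ge\frac\mu2\mathbb Ex_{Jn+1}^2$, where $x_t$ is the process of Step 1.

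Now apply (19), let $\eta\to0$, and then let $q\to\infty$. This proves (8).

## APPENDIX C
## PROOF OF THEOREM 3

Put $\mathbf H_t=\sum_ia_{t,i}\nabla f_i-\nabla F$ and $\mathbf v_t=\nabla F+\mathbf H_t$. The proof uses only that the $\mathbf H_t$ are deterministic Borel fields satisfying
$$\|\mathbf H_t(\mathbf w)\|\le D,\qquad\Big\|\sum\nolimits_{t\in\text{epoch}}\mathbf H_t(\mathbf w)\Big\|\le n\beta D. \tag{20}$$
If $\mathbf w_t$ had the same law throughout an epoch, the errors $\mathbf H_t$ would cancel in expectation up to the imbalance. We show that entropy controls how much the law can change.

*Step 1: Preliminary bounds.* Let $X_t=\mathbb E\|\nabla F(\mathbf w_t)\|^2$ and $\phi_t=\nabla F^{\rm T}\mathbf H_t$. We have
$$\mathbb E\|\hat{\mathbf g}_t\|^2\le2X_t+2D^2+Q\nu^2\le2X_t+2Q\nu^2.$$
Smoothness and $\eta L\le1/4$ give
$$\Delta_{t+1}\le\Delta_t-\tfrac34\eta X_t-\eta\mathbb E\phi_t(\mathbf w_t)+L\eta^2Q\nu^2. \tag{21}$$
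Since $|\mathbb E\phi_t(\mathbf w_t)|\le X_t/4+D^2$ and $X_t\ge2\mu\Delta_t$,
$$\Delta_{t+1}\le(1-\eta\mu)\Delta_t+\iota,\qquad\iota:=\eta D^2+L\eta^2Q\nu^2. \tag{22}$$
Thus $\Delta_t\le\bar\Delta$ and $\mathbb E\|\mathbf w_t-\mathbf w^*\|^2\le2\bar\Delta/\mu$ for all $t$.

For $t\ge2$, the iterate $\mathbf w_t$ has a positive bounded density $\varrho_t$. Let $h_t$ be its differential entropy. Conditioning on $\mathbf w_{t-1}$ gives a lower bound on $h_t$, and the Gaussian maximum-entropy property gives an upper bound:
$$\frac Q2\ln(2\pi e\eta^2\nu^2)\le h_t\le\frac Q2\ln\frac{4\pi e\bar\Delta}{\mu Q}. \tag{23}$$
This interval has length $Q\Lambda/2$.

*Step 2: Change of the law.* For $2\le r<t$, define
$$S_{r,t}=h_t-h_r+\frac1{\nu^2}\sum_{l=r}^{t-1}\mathbb E\|\mathbf v_l(\mathbf w_l)\|^2.$$

**Lemma 1.** *We have $\|\sqrt{\varrho_t}-\sqrt{\varrho_r}\|_{L^2}^2\le4S_{r,t}$.*

*Proof:* Let $\Pi(\mathbf x,\mathbf y)$ be the joint density of $(\mathbf w_r,\mathbf w_t)$, and let $\kappa$ be the density of $\mathcal N(\mathbf 0,(t-r)\eta^2\nu^2\mathbf I)$. Define two further probability densities,
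$$\Pi_1(\mathbf x,\mathbf y)=\varrho_r(\mathbf x)\kappa(\mathbf y-\mathbf x),\qquad\Pi_2(\mathbf x,\mathbf y)=\varrho_t(\mathbf y)\kappa(\mathbf y-\mathbf x).$$

Compare (2) with the driftless Gaussian walk started from $\varrho_r$. One transition contributes the Kullback–Leibler divergence $\|\mathbf v_l\|^2/(2\nu^2)$. The chain rule and data processing give
$$\mathrm{KL}(\Pi\|\Pi_1)\le E:=\frac1{2\nu^2}\sum_{l=r}^{t-1}\mathbb E\|\mathbf v_l(\mathbf w_l)\|^2.$$
The entropies are finite, so
$$\mathrm{KL}(\Pi\|\Pi_2)=\mathrm{KL}(\Pi\|\Pi_1)+\mathbb E\ln\frac{\varrho_r(\mathbf w_r)}{\varrho_t(\mathbf w_t)}\le E+h_t-h_r.$$
The inequality $\|\sqrt p-\sqrt q\|_{L^2}^2\le\mathrm{KL}(p\|q)$ and the triangle inequality now yield
$$\|\sqrt{\Pi_1}-\sqrt{\Pi_2}\|_{L^2}^2\le2(2E+h_t-h_r)=2S_{r,t}. \tag{24}$$

Write $f=\sqrt{\varrho_r}$ and $g=\sqrt{\varrho_t}$, and let $\mathcal C$ denote convolution with $\kappa$. The left side of (24) equals $2-2\langle f,\mathcal Cg\rangle$. The Fourier multiplier of $\mathcal C$ lies in $[0,1]$, so
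$$4\langle f,\mathcal Cg\rangle=\langle f+g,\mathcal C(f+g)\rangle-\langle f-g,\mathcal C(f-g)\rangle\le\|f+g\|_{L^2}^2=4-\|f-g\|_{L^2}^2.$$
Therefore $\|f-g\|_{L^2}^2\le2(2-2\langle f,\mathcal Cg\rangle)\le4S_{r,t}$. □

*Step 3: Cancellation within an epoch.* Consider an epoch starting at $\tau\ge n+1$, and put $S=S_{\tau,\tau+n}$. The quantities $S_{r,t}$ are additive over adjacent intervals, and they are nonnegative by Lemma 1. Hence $S_{r,t}\le S$ within the epoch. Since $|\phi_t|\le D\|\nabla F\|$, the Cauchy–Schwarz inequality gives, for all $r,t$ in the epoch,
$$\Big|\int\phi_t\,(\varrho_t-\varrho_r)\Big|\le2\sqrt S\,D\big(\sqrt{X_t}+\sqrt{X_r}\big).$$
By (20), also $|\sum_t\int\phi_t\varrho_r|\le n\beta D\sqrt{X_r}$. Summing over $t$ and averaging over $r$,
$$\Big|\sum_t\mathbb E\phi_t(\mathbf w_t)\Big|\le(4\sqrt S+\beta)D\sum_t\sqrt{X_t}\le\frac14\sum_tX_t+nD^2(32S+2\beta^2).$$

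Moreover, $S\le h_{\tau+n}-h_\tau+(2\sum_tX_t+2nD^2)/\nu^2$ and $64nD^2/\nu^2\le1/4$. Summing (21) therefore yields
$$\Delta_{\tau+n}\le\Delta_\tau-\frac\eta4\sum_tX_t+\eta n\big[32D^2(h_{\tau+n}-h_\tau)+U\big], \tag{25}$$
where $U=64nD^4/\nu^2+2\beta^2D^2+\eta LQ\nu^2$.

*Step 4: Iteration.* By (22), $X_t\ge2\mu\Delta_t\ge2\mu(\Delta_{\tau+n}-n\iota)$ within the epoch. The hypotheses imply $\mu n\iota/2\le\eta LQ\nu^2$. With $\lambda=(1+\eta\mu n/2)^{-1}$, we obtain
$$\Delta_{\tau+n}\le\lambda\Big(\Delta_\tau+\eta n\big[32D^2(h_{\tau+n}-h_\tau)+U+\eta LQ\nu^2\big]\Big).$$

Unroll this over epochs $2,\dots,J$, starting from $\Delta_{n+1}\le\bar\Delta$. The constant terms contribute at most $2(U+\eta LQ\nu^2)/\mu$. The entropy increments carry increasing weights in $[0,1]$. By summation by parts and (23), their weighted sum is at most $Q\Lambda/2$. This proves (12).

## APPENDIX D
## PROOF OF COROLLARY 2

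The conditions on $\eta$ and $\nu$ in Theorem 3 hold for large $T$. Also $\Lambda=O(\ln T)$, and
$$nD^4/\nu^2=\eta LQ\nu^2=D^2\sqrt{n\eta LQ}.$$

*(a)* The second and third terms of (12) sum to $132D^2\sqrt{n\eta LQ}/\mu$, and $132\sqrt3<230$. For $Jn\ge T/2-n$, the first term is $O(T^{-1/2})$. The last term is $O(\ln^2T/T)$. By (22), rounds inside an epoch add at most $n\iota=O(\ln T/T)$. This proves (13).

*(b)* Let $\mathcal W=\{\mathbf w:F(\mathbf w)-F(\mathbf w^*)\le\ln^2T\}$. On $\mathcal W$ we have $\|\mathbf H_t\|\le2R\le D$. Replace each $\mathbf H_t$ by zero outside $\mathcal W$. The new fields satisfy (20) with $\beta=0$. With the same noise, the modified and original processes agree until they leave $\mathcal W$. All expectations below refer to the modified process.

By (12), $\Delta_{T+1}=O((\ln T)^{5/2}/\sqrt T)$. Markov's inequality gives the claimed bound for the modified process with probability $1-O((\ln T)^{-1/2})$.

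It remains to bound the probability of leaving $\mathcal W$. Summing (25) and using (22) and (23),
$$\frac\eta4\sum_{t=n+1}^TX_t\le\Delta_1+n\iota+16\eta nQD^2\Lambda+\eta TU=\Delta_1+o(1).$$
In the first epoch $X_t\le2L\bar\Delta$, so $\eta\sum_{t\le T}X_t=O(1)$.

Smoothness gives the pathwise inequality
$$F(\mathbf w_{t+1})-F(\mathbf w_t)\le\eta D\|\nabla F(\mathbf w_t)\|-\eta\nu\nabla F(\mathbf w_t)^{\rm T}\mathbf z_t+\tfrac12L\eta^2\|\hat{\mathbf g}_t\|^2.$$
The middle terms are martingale differences. By the Cauchy–Schwarz inequality and Doob's $L^2$ inequality,
$$\mathbb E\max_{t\le T+1}[F(\mathbf w_t)-F(\mathbf w^*)]\le\Delta_1+\eta(D\sqrt T+2\nu)\Big(\sum_tX_t\Big)^{1/2}+L\eta^2\Big(\sum_tX_t+TQ\nu^2\Big).$$
The right side is $O(D\sqrt{\eta T})=O((\ln T)^{3/2})$. By Markov's inequality, the process leaves $\mathcal W$ with probability $O((\ln T)^{-1/2})$.

## APPENDIX E
## PROOF OF THEOREM 4

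Set
$$\epsilon_0=\tfrac1{200},\qquad\epsilon=\epsilon_0\min\{1,D\sqrt n/\nu\},\qquad\alpha=\epsilon/n,\qquad\omega=2\pi/n,$$
with $\epsilon=\epsilon_0$ if $\nu=0$. Let $x$ be the first entry of $\mathbf w$. For each sample $i$ in the $r$-th batch, define
$$f_i(\mathbf w)=\frac\mu2\|\mathbf w\|^2-\frac{\eta D^2}\alpha\cos\Big(\frac{\alpha x}{\eta D}-\omega r\Big).$$
The cosines sum to zero over $r$, so $F=\frac\mu2\|\mathbf w\|^2$ and Assumption 4 holds. Start at $\mathbf w_1=(0,\sqrt2D/\mu,0,\dots,0)$. With $\theta_t=\alpha x_t/(\eta D)-\omega t$ and $z_t$ the first entry of $\mathbf z_t$,
$$x_{t+1}=x_t-\eta(\mu x_t+D\sin\theta_t+\nu z_t), \tag{26}$$
$$\theta_{t+1}=\theta_t-\omega-\alpha(\sin\theta_t+\mu x_t/D+\nu z_t/D). \tag{27}$$

*Step 1: A bound on every long window.* Take a window of $\ell$ rounds starting at $t_0$, where
$$\ell\ge\max\{1/(\eta\mu),\,1/(\epsilon_0\alpha)\}. \tag{28}$$
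Let $M=\max_{t_0\le t\le t_0+\ell}\mu\mathbb E|x_t|$. We claim that $M\ge\epsilon D/300$. We may assume $M\le\epsilon_0D$, since otherwise the claim holds.

Let $\mathrm j$ be the imaginary unit. For $l=1,2$, put
$$y_{l,t}=\mathbb Ee^{\mathrm jl\theta_t},\qquad\zeta_l=\exp\Big(\mathrm jl\omega+\frac{l^2\alpha^2\nu^2}{2D^2}\Big)-1.$$
Since $\alpha^2\nu^2/D^2\le\epsilon_0^2/n$ and $n\ge3$,
$$|1+\zeta_l|\le2,\qquad|\zeta_l|\ge|e^{\mathrm jl\omega}-1|\ge\frac4n,\qquad|\zeta_1|\le\frac7n,\qquad\mathrm{Im}\,\zeta_1\ge\sin\omega\ge\frac2n.$$
In particular, $|\mathrm{Im}(1/\zeta_1)|\ge2n/49$.

Integrate out $z_t$ in (27). Using $|e^{\mathrm ju}-1|\le|u|$, $|e^{\mathrm ju}-1-\mathrm ju|\le u^2/2$ and $-\mathrm je^{\mathrm j\theta}\sin\theta=(1-e^{2\mathrm j\theta})/2$, we get
$$|(1+\zeta_2)y_{2,t+1}-y_{2,t}|\le2\alpha(1+\epsilon_0),$$
$$\Big|(1+\zeta_1)y_{1,t+1}-y_{1,t}-\frac\alpha2(1-y_{2,t})\Big|\le\frac{\alpha^2}2+\alpha\epsilon_0.$$

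Let $\bar y_l$ be the average of $y_{l,t}$ over the window. Averaging either inequality creates a boundary error of at most $4/\ell\le4\epsilon_0\alpha$. The first gives $|\bar y_2|\le n\alpha\le\epsilon_0$. The second then gives $|\zeta_1\bar y_1-\alpha/2|\le6\epsilon_0\alpha$. Hence
$$|\mathrm{Im}\,\bar y_1|\ge\frac{\alpha n}{49}-\frac32\epsilon_0\alpha n\ge\frac\epsilon{100}.$$

On the other hand, averaging the expectation of (26) over the window gives
$$D|\mathrm{Im}\,\bar y_1|\le M+\frac{2M}{\eta\mu\ell}\le3M.$$
This proves the claim. Since $\Delta_t\ge\frac\mu2(\mathbb E|x_t|)^2$,
$$\max_{t_0\le t\le t_0+\ell}\Delta_t\ge\frac{\epsilon^2D^2}{2\cdot300^2\mu}. \tag{29}$$
As $t_0$ is arbitrary, (14) follows.

*Step 2: Finite horizon.* Let $\ell=T/2$ and $t_0=\ell+1$. There are three cases.

1. If $\eta\mu\ell<1$, the mean of the second entry at time $t_0$ is at least a quarter of its initial value. Thus $\Delta_{t_0}\ge D^2/(16\mu)$.
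2. Suppose that $\eta\mu\ell\ge1$ and $\nu^2\ge D^2\sqrt{nT/Q}$. Each of the last $Q-1$ entries of $\mathbf w_{T+1}$ has variance $\eta^2\nu^2\sum_{r=0}^{T-1}(1-\eta\mu)^{2r}\ge\eta\nu^2/(4\mu)$. Thus $\Delta_{T+1}\ge Q\nu^2/(8\mu T)\ge\frac{D^2}{8\mu}\sqrt{nQ/T}$.
3. Otherwise $\eta\mu\ell\ge1$ and $\epsilon^2\ge\epsilon_0^2\sqrt{nQ/T}$. For $T\ge CnQ$ with $C$ large enough, (28) holds, so (29) applies.

Each case gives (15).
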